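# ON THE CONVEXITY ASSUMPTION IN SUBDIFFERENTIAL FORMULAS FOR MINIMAL TIME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Qin proved the Fréchet subdifferential formula for the minimal time function when the set $\widehat F=[0,1]F$ generated by the dynamics $F$ is closed, bounded and convex. We show that, for closed bounded dynamics in a Banach space, validity of the formula for all closed targets forces $\widehat F$ to be convex if and only if the space is Asplund. In $L^1$ over a nonatomic measure, the formula holds for every bounded decomposable dynamics. In every Banach space, we also characterize the closed bounded dynamics that satisfy the corresponding $\varepsilon$-subdifferential estimate with a given constant.

**Keywords.** Minimal time function; Nonconvex dynamics; Fréchet subdifferentials; Asplund spaces; Decomposable sets.

## 1. Introduction

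Let $X$ be a real normed space. In this paper, a *dynamics* is a nonempty bounded set $F\subset X$, and a *target* is a nonempty closed set $\Omega\subset X$. They determine the minimal time function
$$T_\Omega^F(x):=\inf\{t\ge0:(x+tF)\cap\Omega\ne\emptyset\},\qquad x\in X.\tag{1.1}$$
Take $\bar x\notin\Omega$ with $r:=T_\Omega^F(\bar x)<\infty$, and put $\Omega_r:=\{x:T_\Omega^F(x)\le r\}$. If $F$ is closed and convex, then
$$\widehat\partial T_\Omega^F(\bar x)=\widehat N(\bar x;\Omega_r)\cap\{x^*:\sigma_F(-x^*)=1\},\tag{1.2}$$
$$\widehat\partial^\infty T_\Omega^F(\bar x)=\widehat N(\bar x;\Omega_r)\cap\{x^*:\sigma_F(-x^*)=0\},\tag{1.3}$$
and, with $L=\|F\|:=\sup_{f\in F}\|f\|$,
$$\widehat\partial_\varepsilon T_\Omega^F(\bar x)\subset\widehat N_\varepsilon(\bar x;\Omega_r)\cap\{x^*:|\sigma_F(-x^*)-1|\le\varepsilon L\}\quad\text{for all }\varepsilon\ge0.\tag{1.4}$$

Formula (1.2) was developed by Colombo and Wolenski [3], He and Ng [9], and Jiang and He [11]. Sun and He [19] proved it without calmness assumptions. For the $\varepsilon$-subdifferential and the singular subdifferential, see Mordukhovich and Nam [14] and Nam and Cuong [15]. Ivanov and Thibault [10] replaced the target by a function, still with convex dynamics.

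Less is known for nonconvex dynamics. Durea, Pantiruc and Strugariu [6] considered subsets of the unit sphere, mostly those generating a convex cone. A different function, associated with a collection of sets, was studied in [17]. The work closest to ours is that of Nguyen and Qin [16]. They observed that (1.1) depends on $F$ only through
$$\widehat F:=\{\alpha f:\alpha\in[0,1],\ f\in F\},$$
and obtained (1.2) and (1.3) whenever $\widehat F$ is closed and convex [16, Theorems 3.4 and 3.5].

We ask whether this remaining convexity assumption can be removed. Call a dynamics $F$ *admissible* if (1.2) holds for every target $\Omega$ and every $\bar x\notin\Omega$ with $T_\Omega^F(\bar x)<\infty$. The answer depends on the space.

In an Asplund space, $F$ is admissible if and only if the closure of $\widehat F$ is convex (Corollary 3.1). Thus, for bounded dynamics in such spaces, only closedness can be dropped from [16, Theorem 3.4].

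Every other Banach space contains a closed nonconvex dynamics $F=\widehat F$ for which (1.2), (1.3) and (1.4) hold for all targets, even with $L=\|F\|$. Its section by a given finite-dimensional subspace can be any compact set that is star-shaped about the origin (Theorems 3.5 and 3.6).

Such dynamics also arise from pointwise constraints. If $U\subset\mathbb R^n$ is compact and nonconvex, then the set of $U$-valued functions is admissible in $L^p([0,1];\mathbb R^n)$ exactly when $p=1$ (Corollary 3.2).

The positive results rest on a condition that we call convexity in the mean. For closed dynamics in any Banach space, it is equivalent to the validity of (1.4) for all targets, with the same constant $L\ge\|F\|$ (Theorem 3.2). Outside Asplund spaces, we do not claim that it is necessary for (1.2) alone.

Several of our tools have a history. Rough norms were used by Fabian and Mordukhovich [7] to show that Fréchet-type variational principles fail outside Asplund spaces; see also [12] for a related characterization by tangent cones. Decomposability is a classical substitute for convexity [18], and local-to-global properties of integral functionals on $L^1$ appear in [1, 8].

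## 2. Notations and Definitions

Our terminology follows [13]. We write $\mathbb B(x,\delta)$ for the closed ball, $d(x;A)$ for the distance to a set, and $\operatorname{cl}$, $\operatorname{co}$, $\overline{\operatorname{co}}$ for the norm closure, convex hull and closed convex hull. The support function of $F$ is $\sigma_F(\zeta):=\sup_{f\in F}\langle\zeta,f\rangle$, so that $\sigma_{\widehat F}=\max\{0,\sigma_F\}$.

For $\varepsilon\ge0$, a function $g$ finite at $\bar x$, and a set $A\ni\bar x$, put
$$\widehat\partial_\varepsilon g(\bar x):=\Big\{x^*:\liminf_{x\to\bar x}\frac{g(x)-g(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge-\varepsilon\Big\},$$
$$\widehat N_\varepsilon(\bar x;A):=\Big\{x^*:\limsup_{A\ni x\to\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\}.$$
The index is omitted when $\varepsilon=0$, and subdifferentials are empty where $g=\infty$. The singular subdifferential $\widehat\partial^\infty g(\bar x)$ consists of those $x^*$ for which $(x^*,0)\in\widehat N((\bar x,g(\bar x));\operatorname{epi}g)$.

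We abbreviate $T_\Omega^F$ to $T$. Directly from (1.1), for $t\ge0$,
$$T(x)<t\ \Longrightarrow\ (x+t\widehat F)\cap\Omega\ne\emptyset\ \Longrightarrow\ T(x)\le t.\tag{2.1}$$
Since $F$ is bounded, $T>0$ outside $\Omega$. The gauge
$$\gamma_F(z):=\inf\{t\ge0:z\in t\widehat F\}=T_{\{0\}}^F(-z)$$
is positively homogeneous. If $\widehat F$ is closed, then $\{\gamma_F\le t\}=t\widehat F$ for $t\ge0$, so $\gamma_F$ is lower semicontinuous. The set $\widehat F$ is closed when $F$ is closed, and convex when $F$ is convex [16, Lemma 3.1].

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces are Asplund, and so is the direct sum of two Asplund spaces. Besides Ekeland's variational principle, we use two known results.

- **(A)** A proper lower semicontinuous function on an Asplund space is convex if its Fréchet subdifferential is monotone. See [13, Section 3.2] and [4].
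- **(B)** A Banach space $Y$ that is not Asplund has an equivalent *rough* norm $|\cdot|$. This means that, for some $c>0$,
$$\limsup_{h\to0}\frac{|y+h|+|y-h|-2|y|}{|h|}>c\qquad\text{for all }y\in Y.$$
See [5, Section I.5] and [13, Section 2.2].

## 3. Main results

Convexity requires the point $(1-t)u+tv$ to belong to the set. We ask only that it be a limit of averages of nearby points of the set.

**Definition 3.1.** Let $L\ge\|F\|$. The set $\widehat F$ is *convex in the mean with constant $L$* if, for all $L'>L$, $u,v\in\widehat F$ and $t\in(0,1]$,
$$(1-t)u+tv\in\overline{\operatorname{co}}\big(\widehat F\cap\mathbb B((1-t)u,L't)\big).\tag{3.1}$$
In this case we say that $F$ satisfies $(M_L)$.

By separation, $(M_L)$ is equivalent to
$$\sup\{\langle\zeta,h\rangle:\|h\|\le L't,\ (1-t)u+h\in\widehat F\}\ge t\,\sigma_{\widehat F}(\zeta)\tag{3.2}$$
for all $L'>L$, $u\in\widehat F$, $t\in(0,1]$ and $\zeta\in X^*$. If $\operatorname{cl}\widehat F$ is convex, then $(M_{\|F\|})$ holds, because the point in (3.1) lies both in $\operatorname{cl}\widehat F$ and in the interior of the ball.

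The usual proofs of (1.2) use the inequality $T(x-tf)\le T(x)+t$ for $f\in F$, which depends on convexity. The following lemma replaces it. Put $H(x^*):=\sigma_{\widehat F}(-x^*)$.

**Lemma 3.1.** *Let $F$ satisfy $(M_L)$, and let $L'>L$. Suppose that $T(x)\le t<\infty$, $s>0$, $x^*\in X^*$ and $\eta>0$. Then there is $x'\in X$ with*
$$T(x')\le s,\qquad\|x'-x\|\le L'|s-t|,\qquad\langle x^*,x'-x\rangle\ge(s-t)H(x^*)-\eta.$$

*Proof.* If $s=t$, take $x'=x$. Otherwise, since $L'>L$ and $\eta>0$ are arbitrary, we may increase $t$ slightly and assume that $T(x)<t$. By (2.1), $x+tu\in\Omega$ for some $u\in\widehat F$.

If $s<t$, the point $x':=x+(t-s)u$ has the required properties.

If $s>t$, put $\theta:=1-t/s$. By (3.2), there is $h$ such that
$$\|h\|\le L'\theta,\qquad v:=(1-\theta)u+h\in\widehat F,\qquad\langle-x^*,h\rangle\ge\theta H(x^*)-\eta/s.$$
Set $x':=x-sh$. Then $x'+sv=x+tu\in\Omega$, so $T(x')\le s$. The other two properties follow from $s\theta=s-t$. □

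**Theorem 3.1.** *Let $F$ be a dynamics satisfying $(M_L)$ in a normed space. Let $\Omega$ be a target, and let $\bar x\notin\Omega$ with $r:=T(\bar x)<\infty$. Then:*

(i) *the estimate (1.4) holds;*

(ii) *if $\varepsilon\ge0$, $2\varepsilon L<1$ and $x^*$ belongs to the right-hand side of (1.4), then*
$$x^*\in\widehat\partial_{\ell\varepsilon}T(\bar x),\qquad\text{where }\ \ell:=\frac{1+2L\|x^*\|}{1-2\varepsilon L};$$

(iii) *the formulas (1.2) and (1.3) hold.*

*Proof.* Fix $L'>L$ and $x^*\in X^*$. We use two families of test points, indexed by small $\delta>0$. Choosing a time in (1.1) within $\delta^2$ of $r$, we find $f_\delta\in F$ with
$$T(\bar x+\delta f_\delta)\le r-\delta+\delta^2.\tag{3.3}$$
Lemma 3.1 gives $x_\delta$ with
$$T(x_\delta)\le r+\delta,\qquad\|x_\delta-\bar x\|\le L'\delta,\qquad\langle x^*,x_\delta-\bar x\rangle\ge\delta H(x^*)-\delta^2.\tag{3.4}$$

(i) Let $x^*\in\widehat\partial_\varepsilon T(\bar x)$. Since $T\le r$ on $\Omega_r$, we have $x^*\in\widehat N_\varepsilon(\bar x;\Omega_r)$. The subgradient inequality at the points (3.3) and (3.4) gives
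$$\delta\langle x^*,f_\delta\rangle\le-\delta+\varepsilon\|F\|\delta+o(\delta),\qquad\delta H(x^*)\le\delta+\varepsilon L'\delta+o(\delta).$$
Hence $1-\varepsilon\|F\|\le\sigma_F(-x^*)\le1+\varepsilon L'$. Now let $L'\downarrow L$.

(ii) First take any $x^*\in\widehat N_\varepsilon(\bar x;\Omega_r)$ and $\varepsilon'>\varepsilon$. For $(x,t)\in\operatorname{epi}T$, Lemma 3.1 with $s=r$ produces a point $x'\in\Omega_r$ with $\|x'-\bar x\|\le\|x-\bar x\|+L'|t-r|$. Apply the normal inequality at $x'$ and let $\eta\downarrow0$. For all $(x,t)\in\operatorname{epi}T$ near $(\bar x,r)$, we obtain
$$\langle x^*,x-\bar x\rangle-H(x^*)(t-r)\le\varepsilon'\big(\|x-\bar x\|+L'|t-r|\big).\tag{3.5}$$

Under the assumptions of (ii), $|H(x^*)-1|\le\varepsilon L$. If the conclusion fails, there are $b>\ell\varepsilon$ and points $x\ne\bar x$, arbitrarily close to $\bar x$, such that
$$T(x)\le t:=r+\langle x^*,x-\bar x\rangle-b\|x-\bar x\|.$$
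Here $|t-r|\le(\|x^*\|+b)\|x-\bar x\|$. Thus (3.5) applies and yields
$$b\le\varepsilon'+(\varepsilon L+\varepsilon'L')(\|x^*\|+b).$$
Letting $\varepsilon'\downarrow\varepsilon$ and $L'\downarrow L$ gives $b\le\ell\varepsilon$, a contradiction.

(iii) Formula (1.2) is the case $\varepsilon=0$ of (i) and (ii). The inclusion $\supset$ in (1.3) follows from (3.5) with $\varepsilon=0$ and $H(x^*)=0$.

Conversely, let $x^*\in\widehat\partial^\infty T(\bar x)$. Since $\Omega_r\times\{r\}\subset\operatorname{epi}T$, we have $x^*\in\widehat N(\bar x;\Omega_r)$. The points in (3.3) belong to $\Omega_r$, so $\sigma_F(-x^*)\ge0$. Testing with $(x_\delta,r+\delta)\in\operatorname{epi}T$ gives $H(x^*)\le0$. Therefore $\sigma_F(-x^*)=0$. □

For $L=\|F\|$, the number $\ell$ in (ii) is the limiting value of the constants obtained for convex dynamics in the proof of [15, Theorem 5.2].

The next theorem shows that $(M_L)$ is exactly what (1.4) requires. In particular, (1.4) for a single one-point target implies all of Theorem 3.1 for all targets.

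**Theorem 3.2.** *Let $X$ be a Banach space, let $F$ be a dynamics with $\widehat F$ closed, and let $L\ge\|F\|$. The following are equivalent.*

(a) *$F$ satisfies $(M_L)$.*

(b) *The estimate (1.4) holds for every target $\Omega$ and every $\bar x\notin\Omega$ with $T(\bar x)<\infty$.*

(c) *$\sigma_F(\zeta)\le1+\varepsilon L$ whenever $\varepsilon\ge0$, $z\in X$ and $\zeta\in\widehat\partial_\varepsilon\gamma_F(z)$.*

*Proof.* Write $\gamma=\gamma_F$. Theorem 3.1 shows that (a) implies (b). Taking $\Omega=\{0\}$ in (b) gives (c) for $z\ne0$. For $z=0$, homogeneity gives $\langle\zeta,f\rangle\le\gamma(f)+\varepsilon\|f\|\le1+\varepsilon L$ for all $f\in F$.

Assume (c), and fix $L'>L$. We verify (3.2). If $\sigma_{\widehat F}(\zeta)=0$, we can take $h=0$. We may therefore assume that $\sigma_F(\zeta)=1$.

*Step 1.* We claim that, whenever $\gamma(z)<\infty$, $\delta>0$ and $\lambda\in\mathbb R$, there is $h$ with
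$$\|h\|\le L'\delta,\qquad\gamma(z+h)-\gamma(z)-\delta\le\lambda(\langle\zeta,h\rangle-\delta).\tag{3.6}$$
For $\lambda\le1$, take $h=0$. Suppose that the claim fails for some $\lambda>1$. Then the lower semicontinuous function $g:=\gamma-\lambda\zeta$ satisfies
$$g(z)\le\inf_{\mathbb B(z,L'\delta)}g+(\lambda-1)\delta.$$
Choose $L''\in(L,L')$ and put $\varepsilon:=(\lambda-1)/L''$. Ekeland's principle gives $z'\in\mathbb B(z,L''\delta)$ that minimizes $g+\varepsilon\|\cdot-z'\|$ on $\mathbb B(z,L'\delta)$. As $z'$ is interior to the latter ball, $\lambda\zeta\in\widehat\partial_\varepsilon\gamma(z')$. By (c), $\lambda\le1+\varepsilon L<\lambda$, which is impossible.

*Step 2.* We iterate (3.6), choosing $\lambda$ by feedback in the spirit of proximal aiming [2]. Fix $u\in\widehat F$, $t\in(0,1]$ and $\eta\in(0,t/2)$. Let
$$\varphi(a):=\eta(1-e^{-ma}),$$
where $m>0$ is so large that $\varphi(-\eta)\le-2$. This function is increasing, $\varphi(0)=0$, and $\varphi\le\eta$.

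For $N\in\mathbb N$, put $\delta:=(t-2\eta)/N$ and $z_0:=(1-t)u$. Given $z_k$, define
$$a_k:=\langle\zeta,z_k-z_0\rangle-k\delta,\qquad b_k:=\gamma(z_k)-\gamma(z_0)-k\delta.$$
Set $z_{k+1}:=z_k+h$, where $h$ satisfies (3.6) for $z=z_k$ and $\lambda=\varphi'(a_k)$.

We have $|a_{k+1}-a_k|\le(1+L'\|\zeta\|)\delta$. Hence $a_0,\dots,a_N$ lie in a compact interval independent of $N$. By (3.6) and Taylor's formula, uniformly in $k$,
$$b_{k+1}-b_k\le\varphi'(a_k)(a_{k+1}-a_k)\le\varphi(a_{k+1})-\varphi(a_k)+O(N^{-2}).$$
Summing and taking $N$ large, we obtain
$$b_N\le\varphi(a_N)+\eta.$$

Recall that $\gamma(z_0)\le1-t$. Since $b_N\le2\eta$, we get $\gamma(z_N)\le1$, that is, $z_N\in\widehat F$. Since $\gamma\ge0$, we also have $b_N>-1$. Thus $\varphi(a_N)>-2$, and so $a_N>-\eta$. Consequently,
$$\langle\zeta,z_N-z_0\rangle>t-3\eta,\qquad\|z_N-z_0\|\le L't.$$
Letting $\eta\downarrow0$ proves (3.2). □

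We now determine how much convexity is forced by (1.2) alone.

**Theorem 3.3.** *Let $F$ be an admissible dynamics in a normed space $X$, and let $P$ be a bounded linear operator from $X$ into an Asplund space $Z$. Then $\operatorname{cl}P(\widehat F)$ is convex.*

*Proof.* Put $D:=\operatorname{cl}P(\widehat F)$ and $\gamma:=\gamma_D$. Then $D=\widehat D=\{\gamma\le1\}$, and $\gamma$ is lower semicontinuous. Let $\xi\in\widehat\partial\gamma(z)$. Homogeneity gives $\langle\xi,z\rangle=\gamma(z)$. We claim that
$$\xi\le\gamma\quad\text{on }Z.\tag{3.7}$$
For $z=0$, this also follows from homogeneity. Otherwise, we may assume that $\gamma(z)=1$.

The function
$$\omega(s):=\sup_{\|h\|\le s}\{1+\langle\xi,h\rangle-\gamma(z+h)\}$$
is finite, nonnegative and nondecreasing, and $\omega(s)=o(s)$ as $s\downarrow0$. Put $c:=1/(2\|z\|)$, and choose $\delta>0$ such that $\omega(2s)\le cs$ on $[0,\delta]$. Define the closed sets
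$$W:=\{z+h:\|h\|\le\delta,\ \langle\xi,h\rangle\ge c\|h\|\},\qquad\Omega:=P^{-1}(W).$$
For $w=z+h\in W$ and $k\in Z$,
$$\gamma(w-k)\ge1+\langle\xi,h-k\rangle-\omega(2\|h\|)-\omega(2\|k\|)\ge1-\langle\xi,k\rangle-\omega(2\|k\|).$$
If $x+tf\in\Omega$ with $f\in F$ and $t\ge0$, then $w:=P(x+tf)$ belongs to $W$ and $\gamma(w-Px)\le t$. Therefore
$$T_\Omega^F(x)\ge1-\langle\xi,Px\rangle-\omega(2\|Px\|)\qquad\text{for all }x\in X.\tag{3.8}$$

For small $s>0$, the point $(1+s)z$ is interior to $W$. Since $z\in D$, there is $u\in\widehat F$ with $(1+s)u\in\Omega$. Thus $\Omega\ne\emptyset$ and $T_\Omega^F(0)\le1$. Together with (3.8), this shows that
$$T_\Omega^F(0)=1,\qquad-P^*\xi\in\widehat\partial T_\Omega^F(0).$$
Admissibility gives $\sigma_F(P^*\xi)=1$. Hence $\xi\le1$ on $D$, which proves (3.7).

Now let $\xi_i\in\widehat\partial\gamma(z_i)$ for $i=1,2$. By (3.7),
$$\langle\xi_1-\xi_2,z_1-z_2\rangle=\big(\gamma(z_1)-\langle\xi_2,z_1\rangle\big)+\big(\gamma(z_2)-\langle\xi_1,z_2\rangle\big)\ge0.$$
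By (A), $\gamma$ is convex, and so is $D$. □

**Corollary 3.1.** *Let $F$ be a dynamics in a normed space $X$.*

(i) *If the completion of $X$ is Asplund, then $F$ is admissible if and only if $\operatorname{cl}\widehat F$ is convex.*

(ii) *For arbitrary $X$, if $F$ is admissible, then the weak closure of $\widehat F$ is convex.*

*Proof.* (i) For necessity, apply Theorem 3.3 to the embedding of $X$ into its completion. Sufficiency follows from Theorem 3.1.

(ii) Let $x\in\operatorname{co}\widehat F$. Theorem 3.3 gives $Px\in\operatorname{cl}P(\widehat F)$ for every bounded linear $P:X\to\mathbb R^n$. So $x$ lies in the weak closure of $\widehat F$, which therefore equals $\overline{\operatorname{co}}\,\widehat F$. □

An admissible dynamics with $\widehat F$ closed and nonconvex thus requires a non-Asplund space, and $\widehat F$ cannot be weakly closed. Pointwise constraints in $L^1$ provide a large class of examples.

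Let $(S,\Sigma,\mu)$ be a nonatomic $\sigma$-finite measure space, and let $V$ be a Banach space. A set $F\subset L^1(\mu;V)$ is *decomposable* if $f+\mathbf 1_B(g-f)\in F$ for all $f,g\in F$ and $B\in\Sigma$.

**Theorem 3.4.** *Every nonempty bounded decomposable set $F\subset L^1(\mu;V)$ satisfies $(M_L)$ with $L=3\|F\|$. Consequently, all conclusions of Theorem 3.1 hold for $F$.*

*Proof.* The right-hand side of (3.1) is convex and contains $(1-t)u$. It therefore suffices to treat $u=\alpha f$ and $v=g$, where $f,g\in F$ and $\alpha\in[0,1]$. Put $\beta:=(1-t)\alpha+t$ and $\theta:=t/\beta$. Both numbers lie in $(0,1]$, and
$$(1-t)u+tg=\beta\big(f+\theta(g-f)\big).$$

Take positive integers $m,N$ with $m/N\le\theta$. The finite measure $\|g(s)-f(s)\|_V\,d\mu(s)$ is nonatomic, so we can partition $S$ into $N$ pieces to which it gives equal mass. Order the pieces cyclically, and let $B_j$ be the union of $m$ consecutive pieces starting with the $j$th. Then
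$$v_j:=\beta\big(f+\mathbf 1_{B_j}(g-f)\big)\in\widehat F,$$
and
$$\|v_j-(1-t)u\|\le t\|f\|+\beta\frac mN\|g-f\|\le3t\|F\|.$$
The average of $v_1,\dots,v_N$ is $\beta\big(f+\frac mN(g-f)\big)$. Letting $m/N\uparrow\theta$ proves (3.1). □

**Corollary 3.2.** *Let $U\subset\mathbb R^n$ be nonempty and compact, and let $1\le p\le\infty$. The dynamics*
$$F:=\{u\in L^p([0,1];\mathbb R^n):u(s)\in U\text{ a.e.}\}$$
*is admissible if and only if $p=1$ or $U$ is convex.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.4.

Suppose that $p>1$ and that $F$ is admissible. Put $q:=\min\{p,2\}$. The set $F$, and hence $\widehat F$, is closed in the reflexive space $L^q$. Theorem 3.3, applied to the inclusion $L^p\to L^q$, shows that $\widehat F$ is convex.

Since $(\operatorname{co}U)^m=\operatorname{co}(U^m)$, the set $\widehat F$ contains all simple functions with values in $\operatorname{co}U$. Being closed in $L^q$, it contains all measurable functions with values in $\operatorname{co}U$. Choose one whose essential range is $\operatorname{co}U$. It follows that $\operatorname{co}U\subset\alpha U$ for some $\alpha\in[0,1]$. Comparing diameters, we see that $U$ is a singleton or $\alpha=1$. In both cases $U$ is convex. □

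The next example shows that the constant $3$ in Theorem 3.4 is optimal. It also shows that the subdifferentials involved need not be empty.

**Example 3.1.** In $L^1[0,1]$, let $F:=\{u:|u(s)|=1\text{ a.e.}\}$. This is a closed subset of the unit sphere, as in [6], and it is admissible by Theorem 3.4. The set $\widehat F$ consists of the functions with constant modulus at most $1$. The function $\mathbf 1_{[0,1/2]}$ is a midpoint of two elements of $F$, yet its distance to $\widehat F$ is $1/2$.

The gauge $\gamma_F$ is finite exactly at the functions $z=\beta(\mathbf 1-2\cdot\mathbf 1_B)$ with $\beta\ge0$ and $B$ measurable, where it equals $\beta$. Write $|B|$ for Lebesgue measure. As $z\to\mathbf 1$,
$$\|z-\mathbf 1\|=(1+o(1))\big(|\beta-1|+2|B|\big),$$
and, for $\zeta\in L^\infty$,
$$\gamma_F(z)-1-\langle\zeta,z-\mathbf 1\rangle=(\beta-1)\Big(1-\int_0^1\zeta\Big)+2\beta\int_B\zeta.$$
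Hence
$$\widehat\partial_\varepsilon\gamma_F(\mathbf 1)=\Big\{\zeta\in L^\infty:\zeta\ge-\varepsilon\text{ a.e.},\ \Big|\int_0^1\zeta-1\Big|\le\varepsilon\Big\}.$$
The supremum of $\sigma_F(\zeta)=\int_0^1|\zeta|$ over this set is $1+3\varepsilon$. It is approached by functions with integral $1+\varepsilon$ that equal $-\varepsilon$ outside a set of small measure. Thus (1.4) fails for $\Omega=\{0\}$ whenever $L<3$.

To treat an arbitrary non-Asplund space, we need a consequence of roughness: the norm can be increased at a fixed rate without decreasing a prescribed linear functional.

**Lemma 3.2.** *Let $|\cdot|$ and $c$ be as in* (B)*, and put $\kappa:=c/16$. For all $y\in Y$, $\xi\in Y^*$ and $s>0$, there is $k\in Y$ with*
$$|k|=s,\qquad|y+k|\ge|y|+\kappa s,\qquad\langle\xi,k\rangle\ge0.$$

*Proof.* We denote the dual norm by $|\cdot|$ as well, and we may assume that $|\xi|=1$. Choose $h$ with
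$$0<|h|\le cs/32,\qquad|y+h|+|y-h|-2|y|>c|h|.$$
Take unit functionals $y^*_\pm$ with $\langle y^*_\pm,y\pm h\rangle=|y\pm h|$. Then
$$\langle y^*_\pm,y\rangle\ge|y|-2|h|,\qquad\langle y^*_+-y^*_-,h\rangle>c|h|.$$
So $|y^*_+-y^*_-|>c$, and one of the two functionals, call it $y^*$, satisfies $|y^*+\xi|>c/2$.

For $\theta\in[0,1]$, the triangle inequality gives
$$|\theta y^*+(1-\theta)\xi|\ge\max\Big\{|2\theta-1|,\ \tfrac12|y^*+\xi|-|2\theta-1|\Big\}>\frac c8.$$
Separate the segment $[y^*,\xi]$ from the dual ball of radius $c/8$ in the weak* topology. This yields $v\in Y$ with $|v|=1$, $\langle y^*,v\rangle>c/8$ and $\langle\xi,v\rangle>c/8$. For $k:=sv$, we have
$$|y+k|\ge\langle y^*,y+k\rangle\ge|y|-2|h|+cs/8\ge|y|+\kappa s.\qquad\square$$

**Theorem 3.5.** *Let a Banach space $X$ be the direct sum of closed subspaces $E$ and $Y$, where $Y$ is not Asplund. Let $P$ be the projection onto $E$ along $Y$. Let $A\subset C\subset E$ be nonempty closed bounded sets such that $A=\widehat A$ and $C$ is convex. Then there is a closed dynamics $F=\widehat F$ that satisfies $(M_{\|F\|})$ and*
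$$F\cap E=A,\qquad P(F)=C.$$
*If $A$ is a neighborhood of $0$ in $E$, then $F$ is a neighborhood of $0$ in $X$.*

*Proof.* Write $Y=Y_0\oplus\mathbb Re$, where $Y_0$ is closed and $\|e\|=1$. The space $Y_0$ is not Asplund. Equip it with a rough norm $|\cdot|$, scaled so that $\|\cdot\|\le|\cdot|$ on $Y_0$, and let $\kappa\in(0,1)$ be given by Lemma 3.2.

*Step 1.* We first construct a set in $X_0:=E\oplus Y_0$ that satisfies $(M_L)$ for some $L$. Put $R:=1+\|C\|$ and
$$K:=\{x+y:x\in C,\ y\in Y_0,\ |y|\le1,\ d(x;A)\le2R|y|\}.$$
This set is closed and bounded. Since $A=\widehat A$, we have $d(\alpha x;A)\le\alpha d(x;A)$ for $\alpha\in[0,1]$, and hence $K=\widehat K$. Since $0\in A$, the last constraint is automatic when $|y|\ge1/2$. It follows that $K\cap E=A$ and $P(K)=C$.

We verify (3.2) for $K$ with $L:=8(1+\|K\|)/\kappa$. If $t>\kappa/4$, the ball in (3.1) contains $K$, and there is nothing to prove. Let $t\le\kappa/4$ and $\zeta\in X_0^*$. For $u=x+y$ and $v=x'+y'$ in $K$, write
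$$(1-t)u+tv=x_t+y_t,\qquad x_t\in C,\quad|y_t|\le1.$$
It suffices to find $k\in Y_0$ with
$$x_t+y_t+k\in K,\qquad\langle\zeta,k\rangle\ge0,\qquad|k|\le2t/\kappa.\tag{3.9}$$
Indeed, $h:=tv+k$ then satisfies $\|h\|\le Lt$ and $\langle\zeta,h\rangle\ge t\langle\zeta,v\rangle$.

If $|y_t|\ge1/2$, take $k=0$. Otherwise, Lemma 3.2 gives $k$ with $|k|=2t/\kappa\le1/2$, $\langle\zeta,k\rangle\ge0$ and $|y_t+k|\ge|y_t|+2t$. Then $|y_t+k|\le1$, and
$$d(x_t;A)\le(1-t)d(x;A)+tR\le2R(1-t)|y|+tR\le2R(|y_t|+t)+tR\le2R|y_t+k|.$$
This proves (3.9).

*Step 2.* We enlarge $K$ in the direction $e$ so that its norm becomes $L$. Define
$$F:=\{z+se:z\in X_0,\ s\in\mathbb R,\ \gamma_K(z)+|s|/L\le1\}.$$
Then $F=\widehat F$ is closed, $\gamma_F(z+se)=\gamma_K(z)+|s|/L$, and
$$K\cup\{\pm Le\}\subset F\subset\operatorname{co}(K\cup\{\pm Le\}).$$
Consequently, $F\cap E=A$, $P(F)=C$, $\|F\|=L$, and
$$\sigma_F(\zeta)=\max\{\sigma_K(\zeta),\,L|\langle\zeta,e\rangle|\}.$$

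Let $\zeta\in\widehat\partial_\varepsilon\gamma_F(z+se)$. Its restriction to $X_0$ belongs to $\widehat\partial_\varepsilon\gamma_K(z)$, so $\sigma_K(\zeta)\le1+\varepsilon L$ by Step 1 and Theorem 3.2. Varying $s$ gives $|\langle\zeta,e\rangle|\le1/L+\varepsilon$. Thus $\sigma_F(\zeta)\le1+\varepsilon L$. By Theorem 3.2 again, $F$ satisfies $(M_L)$, and $L=\|F\|$.

The last assertion follows from the inclusion $A+\{y\in Y_0:|y|\le1\}\subset K$. □

When $E$ is Asplund, Theorem 3.3 shows that the convexity of $C$ cannot be omitted. For finite-dimensional $E$, the projection of $\widehat F$ must therefore have convex closure, whereas its section can be any compact set star-shaped about the origin. We can now answer the question raised in the introduction.

**Theorem 3.6.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is Asplund.*

(ii) *The set $\operatorname{cl}\widehat F$ is convex for every admissible dynamics $F\subset X$.*

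(iii) *The set $\widehat F$ is convex for every closed dynamics $F\subset X$ for which all conclusions of Theorem 3.1 hold with $L=\|F\|$, for all targets and reference points.*

*Proof.* Corollary 3.1 shows that (i) implies (ii), and (ii) implies (iii) because $\widehat F$ is closed whenever $F$ is.

Suppose that $X$ is not Asplund. Take linearly independent $e_1,e_2\in X$, and let $E$ be their span. A closed complement of $E$ is not Asplund. Apply Theorem 3.5 with $A:=[0,e_1]\cup[0,e_2]$ and $C:=\operatorname{co}A$. The resulting dynamics satisfies all conclusions of Theorem 3.1 with $L=\|F\|$, but $\widehat F\cap E=A$ is not convex. Hence (iii) fails. □

**Remark 3.1.** The convexity assumption in [16, Propositions 3.3 and 3.4] cannot be removed in any normed space. Those results assert that $T$ is convex for convex targets and affine along segments joining a point to its minimal time projections.

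Indeed, let $F$ be a closed dynamics with $\widehat F$ nonconvex. Then $\gamma:=\gamma_F$, and hence $T_{\{0\}}^F$, is not convex. Choose $a,b\in X$ and $\lambda>1$ such that
$$\gamma(a)+\gamma(b)<\lambda\gamma(a)<\gamma(a+b).$$
For $\Omega:=\{\lambda a,a+b\}$, the time $T(0)=\lambda\gamma(a)$ is attained at $\lambda a$, whereas
$$T(a)\le\gamma(b)<(1-\lambda^{-1})T(0).$$
Thus the closed nonconvex examples above satisfy the subdifferential formulas for every target, although they violate the principle of optimality for a two-point target.

## References

[1] N.H. Chieu, The Fréchet and limiting subdifferentials of integral functionals on the spaces $L_1(\Omega,E)$, J. Math. Anal. Appl. 360 (2009), 704-710.

[2] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York, 1998.

[3] G. Colombo, P.R. Wolenski, The subgradient formula for the minimal time function in the case of constant dynamics in Hilbert space, J. Global Optim. 28 (2004), 269-282.

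[4] R. Correa, A. Jofré, L. Thibault, Subdifferential monotonicity as characterization of convex functions, Numer. Funct. Anal. Optim. 15 (1994), 531-535.

[5] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[6] M. Durea, M. Pantiruc, R. Strugariu, Minimal time function with respect to a set of directions: basic properties and applications, Optim. Methods Softw. 31 (2016), 535-561.

[7] M. Fabian, B.S. Mordukhovich, Nonsmooth characterizations of Asplund spaces and smooth variational principles, Set-Valued Anal. 6 (1998), 381-406.

[8] E. Giner, Local minimizers of integral functionals are global minimizers, Proc. Amer. Math. Soc. 123 (1995), 755-757.

[9] Y. He, K.F. Ng, Subdifferentials of a minimum time function in Banach spaces, J. Math. Anal. Appl. 321 (2006), 896-910.

[10] G.E. Ivanov, L. Thibault, Infimal convolution and optimal time control problem I: Fréchet and proximal subdifferentials, Set-Valued Var. Anal. 26 (2018), 581-606.

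[11] Y. Jiang, Y. He, Subdifferentials of a minimum time function in normed spaces, J. Math. Anal. Appl. 358 (2009), 410-418.

[12] A. Jourani, T. Zakaryan, The validity of the "lim inf" formula and a characterization of Asplund spaces, J. Math. Anal. Appl. 423 (2015).

[13] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

[14] B.S. Mordukhovich, N.M. Nam, Subgradients of minimal time functions under minimal requirements, J. Convex Anal. 18 (2011), 915-947.

[15] N.M. Nam, D.V. Cuong, Subgradients of minimal time functions without calmness, J. Convex Anal. 26 (2019), 189-200; arXiv:1705.07555.

[16] L.V. Nguyen, X. Qin, On variational analysis for general distance functions, J. Appl. Numer. Optim. 2 (2020), 199-211.

[17] L.V. Nguyen, X. Qin, The minimal time function associated with a collection of sets, ESAIM Control Optim. Calc. Var. 26 (2020), Art. 93.

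[18] C. Olech, Decomposability as a substitute for convexity, in: Multifunctions and Integrands, Lecture Notes in Math. 1091, Springer, Berlin, 1984, 193-205.

[19] S. Sun, Y. He, Exact characterization for subdifferentials of a special optimal value function, Optim. Lett. 12 (2018), 519-534.
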